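\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\sn}[1]{|\!|\!|#1|\!|\!|}
\allowdisplaybreaks

\title{A Sharp Threshold for the Asymptotic Optimality of Time-Varying Model Averaging in Multi-layer Network Vector Autoregressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
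\maketitle

\begin{abstract}
In this paper, we determine how large the smallest attainable risk must be for time-varying averaging of multi-layer network vector autoregressions to be asymptotically optimal. With $M$ candidate models, $d$ predictors and $n$ observations per smoothing window, Li, Sun and Wu (2026) require all candidates to be misspecified, with a minimal squared bias of larger order than $d^2M\sqrt n$. We calibrate the penalty and show that, under smoothness, bandwidth and dimension conditions, it is enough for squared bias plus variance to be of larger order than $\min(M,d)$. The list may contain correct models or exponentially many models, and four error moments suffice. No data-driven choice of weights improves this threshold in the worst case. For out-of-sample prediction, the existing criterion can fail for every value of its tuning parameter, and a boundary criterion attains the same threshold.
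\end{abstract}

\section{Introduction}

Network vector autoregressions (VARs) describe a large panel through a small number of spillover, momentum and nodal effects (Zhu et al., 2017). When the nodes are linked in several ways and the effects drift, it is seldom known which layers and lags matter at a given date. Model averaging addresses this by weighting several specifications. Its standard justification is asymptotic optimality: the loss at the estimated weights, divided by the smallest loss over all weights, tends to one.

For regressions with a fixed design, this property is well understood. After Hansen (2007) and Wan, Zhang and Zou (2010), Zhang (2021) proved it for $M$ least squares fits when the minimal risk dominates $M^2$; see also Bellec (2018) and Peng (2025). Recently, Peng (2026) showed that Mallows averaging of affine estimators has excess loss of order $M$ under sub-Gaussian errors with known variance. This is the minimax rate of Tsybakov (2003) when $M$ is at most the square root of the sample size. These results need fitted values that are affine in the response, with nonrandom coefficients. They do not apply to autoregressions, whose design is built from the errors themselves. Results for autoregressions, such as those of Liao et al.\ (2021), concern constant coefficients.

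Weights that vary over time were proposed by Sun et al.\ (2021) and developed by Sun et al.\ (2023), Chen, Hong and Li (2024) and Sun, Chen and Gao (2025). The work closest to ours is Li, Sun and Wu (2026), henceforth LSW, on penalized time-varying model averaging (PTVMA) of multi-layer network VARs. Take $N$ nodes, $T$ dates, $d$ predictors and bandwidth $h$, and put $n=NTh$. Their main theorem assumes
\begin{equation}\label{lsw}
\frac{\lambda d+d^2Mn\zeta}{\xi_t}\stackrel{P}{\to}0 .
\end{equation}
Here $\lambda$ is the tuning parameter, $\xi_t$ is the minimal local squared bias, and $\zeta$ is an estimation rate, for which they give the value $\sqrt{\log T/n}+h^2$. This condition excludes correct and nearly correct candidates. It also makes estimation variance negligible, so the trade-off between bias and variance lies outside the theorem.

In this paper, we replace (\ref{lsw}) by
\begin{equation}\label{ours}
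\frac{M\wedge d+n\omega^4+d^2n^{-1/3}}{\psi_t}\to0 ,
\end{equation}
where $\psi_t$ is the minimal sum of squared bias and variance, and $\omega$ measures drift within the window. In the smooth case $\omega=h$, with $NTh^5=O(1)$ and $d^6=O(n)$, the condition is simply $\psi_t/(M\wedge d)\to\infty$. The result uses a calibrated penalty and follows from an oracle inequality valid for every value of $\psi_t$. We also weaken (\ref{lsw}) for the original penalty with arbitrary $\lambda$. We then prove that no weight choice can succeed in general when $\psi_t$ is a fixed multiple of $M\wedge d$. Finally, we obtain the same threshold for forecasting, where the criterion has to be changed.

The main obstacle is that the estimation error of a misspecified autoregression contains the fluctuation of the design multiplied by that model's bias. This term is of first order and is correlated with the innovations. Moreover, large biases can cancel in an average. We use a projection identity to bound the average size of the biases by the square root of the size of their average, which is enough to make the term negligible.

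Section 2 sets out the model and the criteria. Section 3 states the in-sample theory, the out-of-sample theory and the lower bounds, and Section 4 concludes. Appendix A proves the theorems, and Appendix B verifies the assumptions for stable networks.

\section{Model and methodology}

This section recalls the setting of LSW and defines the calibrated criteria. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Limits are taken as $T\to\infty$, all dimensions may depend on $T$, and $c,C$ are positive constants.

\subsection{Time-varying multi-layer network VAR}

Let $W_1,\ldots,W_{\mathsf K}$ be nonrandom row-normalized adjacency matrices with zero diagonals, and let $X$ be a nonrandom $N\times\mathsf Q$ matrix of nodal predictors, with $\mathsf Q$ fixed. The observations $Y_r\in\mathbb R^N$ satisfy
\begin{equation}\label{model}
Y_r=\sum_{k=1}^{\mathsf K}\beta_{rk}W_kY_{r-1}+\sum_{p=1}^{\mathsf P}\alpha_{rp}Y_{r-p}+X\gamma_r+\epsilon_r=:Z_r\theta_r+\epsilon_r .
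\end{equation}
The matrix $Z_r$ has rows $Z_{ir}'$ and $d=\mathsf K+\mathsf P+\mathsf Q$ columns, and is known at date $r-1$. The errors are $\epsilon_{ir}=\sigma_i(r/T)u_{ir}$, where the $u_{ir}$ are i.i.d.\ with mean zero and variance one, independent of the past. Put $D_r=\operatorname{diag}\{\sigma_i^2(r/T)\}$.

\subsection{Calibrated time-varying model averaging}

Candidate $m\in\{1,\ldots,M\}$ uses $\rho_m$ of the $d$ predictors. The list is arbitrary, and may contain repetitions or the empty model. For a kernel $K$, set
\[
b=Th,\quad n=Nb,\quad x_{rs}=(r-s)/b,\quad K_{rs}=K(x_{rs}),\quad p_{rs}=(1,x_{rs})'.
\]
The local linear estimate $\wh\theta_s^{(m)}\in\mathbb R^d$ is the component $\theta$ of the minimizer of
$\sum_{r=1}^TK_{rs}\|Y_r-Z_r(\theta+x_{rs}\dot\theta)\|^2$
over pairs $(\theta,\dot\theta)$ that vanish outside the predictors of model $m$. The estimate $\wh\theta_s^{\,\rm F}$ uses all predictors and need not be a candidate. For $w$ in the unit simplex $\cW\subset\mathbb R^M$, let $\wh\theta_s(w)=\sum_mw_m\wh\theta_s^{(m)}$ and
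\begin{equation}\label{crit}
C_t(w)=\sum_{s=1}^TK_{st}\|Y_s-Z_s\wh\theta_s(w)\|^2+\sum_{m=1}^Mw_m\pi_m .
\end{equation}
The PTVMA weights $\wh w_t^{\lambda}$ of LSW minimize (\ref{crit}) with $\pi_m=\lambda\rho_m$, where $\lambda\ge0$.

To calibrate the penalty, define the known quantities
\[
\Lambda_s=\frac1b\sum_{r=1}^TK_{rs}p_{rs}p_{rs}',\qquad \ell_{sr}=(1,0)\Lambda_s^{-1}p_{rs}K_{rs},
\]
\[
\bar\kappa_t=\frac1b\sum_{s=1}^TK_{st},\qquad \kappa_t=\frac1b\sum_{s=1}^TK_{st}\ell_{ss},\qquad \nu=\frac1b\sum_{r=1}^T\ell_{Tr}^2 .
\]
For the kernels considered below, $\kappa_t=K(0)$ when $2b<t\le T-2b$. With residuals $\wh\epsilon_s=Y_s-Z_s\wh\theta_s^{\,\rm F}$, put
\[
\wh\Sigma=\frac1{n\bar\kappa_t}\sum_{s,i}K_{st}Z_{is}Z_{is}',\qquad
\wh\Omega=\frac1{n\bar\kappa_t}\sum_{s,i}K_{st}\wh\epsilon_{is}^{\,2}Z_{is}Z_{is}',\qquad
\wh\tau_m=\tr(\wh\Sigma_m^{-1}\wh\Omega_m),
\]
where the subscript $m$ selects the submatrix of model $m$. The \emph{calibrated weights} $\wh w_t$ minimize (\ref{crit}) with $\pi_m=2\kappa_t\wh\tau_m$. This is a local version of the heteroskedasticity-robust Mallows penalty of Liu and Okui (2013).

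For forecasting we take $t=T$ and let $\wh w_+$ minimize over $\cW$ the \emph{boundary criterion}
\begin{equation}\label{critplus}
C_+(w)=n\{\wh\theta_T(w)-\wh\theta_T^{\,\rm F}\}'\,\wh\Sigma\,\{\wh\theta_T(w)-\wh\theta_T^{\,\rm F}\}+2\nu\sum_{m=1}^Mw_m\wh\tau_m .
\end{equation}
Measuring fit by the distance from the full model is a familiar way of writing the Mallows criterion (e.g., Hansen, 2014). Under kernel smoothing the two forms differ, and (\ref{critplus}) measures the fit of the terminal estimates, which are the ones used in the forecast.

\section{Asymptotic theory}

Section 3.1 treats fitting at any nonrandom date $t\in\{1,\ldots,T\}$, including the end points. Section 3.2 treats prediction, and Section 3.3 gives the lower bounds.

\subsection{In-sample asymptotic theory}

We use the loss of LSW,
\[
L_t(w)=\sum_{s=1}^TK_{st}\|Z_s\{\wh\theta_s(w)-\theta_s\}\|^2 .
\]
Assume that $\Sigma=\E Z_t'Z_t/N$ is nonsingular. From now on we \emph{standardize}, replacing $Z_r$ by $Z_r\Sigma^{-1/2}$ and every coefficient vector $\theta$ by $\Sigma^{1/2}\theta$. This changes no fitted value, loss or criterion. Candidate $m$ then restricts the coefficients to a subspace $V_m$, with orthogonal projection $P_m$. Define
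\[
P(w)=\sum_mw_mP_m,\qquad S_r=Z_r'Z_r/N,\qquad O_r=Z_r'D_rZ_r/N,\qquad\Omega=\E O_t,
\]
\[
\cR_t(w)=N\sum_{s=1}^TK_{st}\|\{I-P(w)\}\theta_s\|^2+\|P(w)\|_F^2,\qquad\psi_t=\min_{w\in\cW}\cR_t(w).
\]
The two terms of $\cR_t$ represent squared bias and the order of the variance. Our assumptions involve only the window $\cI=\{1\le r\le T:|r-t|\le2b\}$.

\begin{assumption}\label{a1}
(i) $K$ is symmetric, Lipschitz on $\mathbb R$, positive on $(-1,1)$ and zero elsewhere. Also $h\to0$, $b\to\infty$ and $d^3=O(n)$.

(ii) $\E u_{ir}^4\le C$ and $c\le\sigma_i(\cdot)\le C$.
\end{assumption}

\begin{assumption}\label{a2}
There is $\omega\to0$ such that the following hold for dates in $\cI$.

(i) $\|\theta_t\|\le C$, and $\|b(\theta_{r+1}-\theta_r)-\dot\theta\|\le C\omega^2$ for one vector $\dot\theta$ with $\|\dot\theta\|\le C\omega$.

(ii) $\|\E S_r-I\|+\|\E O_r-\Omega\|\le C\omega$.

(iii) For all real $c_r$, $\E\|\sum_rc_r(S_r-\E S_r)\|^2\le Cd^2N^{-1}\sum_rc_r^2$, and likewise for $O_r$.

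(iv) $\E(a'S_ra)^2\le C$ for all unit vectors $a$, and $N^{-1}\sum_i\E\|Z_{ir}\|^4\le Cd^2$.
\end{assumption}

\begin{remark}
Assumption \ref{a2}(i) holds with $\omega=h$ for bounded coefficient functions with two bounded derivatives, and with $\omega=\sqrt h$ for bounded Lipschitz ones. Parts (ii) and (iii) are analogues of Assumptions 4(iv) and 3(ii) in LSW. For in-sample optimality, LSW instead postulate a uniform convergence rate for all candidate estimates, with second moments and a continuous kernel. The two sets of regularity conditions are therefore not nested. Proposition \ref{prim} derives Assumption \ref{a2} from conditions on (\ref{model}). Neither of our assumptions involves the candidate list.
\end{remark}

Put $\varepsilon_\lambda=\|\lambda I-2\kappa_t\Omega\|$ and
\[
\Delta_0=n\omega^4+d^2n^{-1/3},\qquad\Delta=M\wedge d+\Delta_0,\qquad\Delta_\lambda=\Delta+d\min(\varepsilon_\lambda,\varepsilon_\lambda^2).
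\]

\begin{theorem}\label{t1}
Let Assumptions \ref{a1} and \ref{a2} hold.

(i) The calibrated weights satisfy
\begin{equation}\label{oracle}
L_t(\wh w_t)-\inf_{w\in\cW}L_t(w)=O_P\big(\Delta+\Delta^{1/2}(\Delta_0\psi_t)^{1/4}\big).
\end{equation}
If $\psi_t/\Delta\to\infty$, then
\begin{equation}\label{ratio}
\frac{L_t(\wh w_t)}{\inf_{w\in\cW}L_t(w)}=1+O_P\big((\Delta/\psi_t)^{3/4}\big)\stackrel{P}{\to}1 .
\end{equation}

(ii) Both statements hold for the PTVMA weights $\wh w_t^\lambda$, with $\Delta_\lambda$ in place of $\Delta$.
\end{theorem}

\begin{remark}
For every $\lambda$ we have $\Delta_\lambda\le C\{(1+\lambda)d+n\omega^4\}$, which is free of $M$. If $\sigma_i(t/T)=\sigma$ for all nodes, then $\lambda=2\kappa_t\sigma^2$ gives $\Delta_\lambda=\Delta$.

Under our regularity conditions, part (ii) contains Theorem 3.1 of LSW, with their value of $\zeta$, whenever $\omega\le C\sqrt{dh}$. This covers every case of Proposition \ref{prim}. Indeed, (\ref{lsw}) then gives $\Delta_\lambda=o_P(\xi_t)$. Their assumptions place the fitted means within $o_P(\xi_t^{1/2})$ of the pseudo-true means (their display (A.6)), so $\xi_t=O_P(\inf L_t)$. By (\ref{twosided}) below, $\inf L_t=O_P(\psi_t+\Delta)$, and hence $\psi_t/\Delta_\lambda\to\infty$.
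\end{remark}

\begin{remark}
Suppose $n\omega^4=O(1)$ and $d^6=O(n)$. For bounded $M$ and $d$, the requirement falls from $\xi_t\gg\sqrt{n\log T}$ to $\psi_t\to\infty$. If all candidates share $\rho_0$ predictors, for example a block of lags, then $\psi_t\ge\rho_0$. Optimality then holds as soon as $\rho_0/M\to\infty$, even if every candidate is correct.

The term $M$ in (\ref{oracle}) is the rate that Peng (2026) obtains for affine estimators. His bound is non-asymptotic and has no counterpart of $\Delta_0$, which reflects drift and the random design. We do not claim that the terms involving $\Delta_0$ are optimal.
\end{remark}

\subsection{Out-of-sample asymptotic theory}

Let $t=T$ and define
\[
L_+(w)=n\|\wh\theta_T(w)-\theta_{T+1}\|^2,\qquad
\cR_+(w)=n\|\{I-P(w)\}\theta_T\|^2+\nu\tr\{P(w)\Omega P(w)\}.
\]
Thus $L_+/b$ is the excess mean squared forecast error at an independent copy of the current predictors. Put $\psi_+=\min_{\cW}\cR_+$ and $\Delta_+=\Delta+n\|\theta_{T+1}-\theta_T\|^2$. The last term is $O(n/T^2)$ for Lipschitz coefficients.

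\begin{theorem}\label{t2}
Let Assumptions \ref{a1} and \ref{a2} hold with $t=T$, and let $\psi_+/\Delta_+\to\infty$.

(i) We have $\sup_{w\in\cW}|L_+(w)/\cR_+(w)-1|=o_P(1)$, and
\begin{equation}\label{out}
\frac{L_+(\wh w_+)}{\inf_{w\in\cW}L_+(w)}\stackrel{P}{\to}1,\qquad\frac{\cR_+(\wh w_+)}{\psi_+}\stackrel{P}{\to}1 .
\end{equation}

(ii) If also $\{(1+\lambda)d+n\omega^2\}/\psi_+\to0$, then (\ref{out}) holds for $\wh w_T^\lambda$.
\end{theorem}

\begin{remark}
In our units, Theorem 3.4 of LSW requires the minimal squared bias to dominate $d(\lambda+Mn\zeta+nh)+M^2\sqrt n$. It is stated for the expected error at the realized predictors, under a uniform integrability condition. The two targets are related as follows. Suppose $\|S_{T+1}-I\|=o_P(1)$, as holds in Proposition \ref{prim} when $d^2=o(N)$. Then the realized loss $b\|Z_{T+1}\{\wh\theta_T(w)-\theta_{T+1}\}\|^2$ equals $L_+(w)\{1+o_P(1)\}$ uniformly, so Theorem \ref{t2} applies to it. If its ratio to $\cR_+(w)$ is also uniformly integrable over $w$ and $T$, its expectation is $\cR_+(w)\{1+o(1)\}$ uniformly. The second limit in (\ref{out}) then gives optimality in expected excess error.
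\end{remark}

\subsection{Sharpness of the conditions}

The lower bounds use the \emph{ring network}. Here $N\ge d$, the errors are standard normal, and the $j$-th column of the unstandardized $Z_r$ is $\Pi^{j-1}Y_{r-1}$, where $\Pi$ is the cyclic shift on $\mathbb R^N$. This is (\ref{model}) with one own lag and $d-1$ layers.

\begin{theorem}\label{t3}
Let Assumption \ref{a1}(i) hold, with $M\ge2$, $2\le d\le N$ and $d^6=o(n)$. Fix any $A>0$. There are a list of $M$ candidates and finite sets $\Theta_T$ of coefficient paths for the ring network with the following properties.

(i) Uniformly over $\Theta_T$, Assumptions \ref{a1} and \ref{a2} hold, $\Delta=M\wedge d+o(1)$, and $\psi_t\ge A(M\wedge d)$ for large $T$.

(ii) For any weights $\wt w\in\cW$ computed from the whole sample, there is a sequence of paths in $\Theta_T$ along which $L_t(\wt w)/\inf_{\cW}L_t$ does not tend to one in probability.

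For $t=T$, the same holds with $(L_+,\psi_+,\Delta_+)$ in place of $(L_t,\psi_t,\Delta)$.
\end{theorem}

Thus $M\wedge d$ is the exact order of the threshold in the worst case over lists and coefficients. Particular lists may need less. The next result shows that both changes to PTVMA are needed.

\begin{proposition}\label{p1}
Let Assumption \ref{a1}(i) hold and consider the ring network.

(i) Let $d\to\infty$, $d^6=o(n)$ and $\theta_r\equiv n^{-1/2}(1,\ldots,1)'$ before standardization. Take the empty and the full model as candidates. Then $\psi_t/\Delta\to\infty$, and $\wh w_t^\lambda$ is asymptotically optimal in sample if and only if $\lambda-2\kappa_t\to0$.

(ii) Let $d=2$, $nh^2\to\infty$ and $\theta_r=(h+\min\{1-r/T,2h\},\,h)'$ before standardization. Take the two one-predictor models as candidates. Then $\psi_+/\Delta_+\to\infty$, but for every sequence $\lambda$,
\[
\frac{L_+(\wh w_T^\lambda)}{\inf_{\cW}L_+}\stackrel{P}{\to}\frac{2(1+\mu^2)}{(1+\mu)^2}>1,\qquad\mu=\frac{\int_0^1(1+x)^2K(x)\,dx}{\int_0^1K(x)\,dx}.
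\]
\end{proposition}

\section{Conclusion}

With a calibrated penalty, time-varying averaging of network VARs is asymptotically optimal once the minimal risk dominates $M\wedge d$ and two terms due to drift and design randomness. When those terms are negligible, no procedure can have a lower worst-case threshold. The same holds for forecasting if the fit is measured at the terminal date. The best growth condition on $d$, and the thresholds for structured lists such as nested lag orders, remain open.

\appendix
\section{Proofs of theorems}

\subsection{Notation and preliminary lemmas}

All $O_P$ and $o_P$ bounds are uniform in $m$ and $w$. That is, $A(w)=O_P(B(w))$ means $|A(w)|\le\Upsilon B(w)$ for a single $\Upsilon=O_P(1)$. Put $\delta=\omega+dn^{-1/2}\to0$. Young's inequality and $d^3=O(n)$ give
\begin{equation}\label{elem}
d\delta+d^2\delta^2+d^4/n+d^3\omega^4\le C\Delta_0 .
\end{equation}
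At least half of each kernel window lies in the sample, so $cI\preceq\Lambda_s\preceq CI$. Hence $\ell_{sr}$ is bounded and changes by at most $C/b$ when either index moves by one. Also $b^{-1}\sum_r\ell_{sr}=1$, $c\le\nu,\bar\kappa_t\le C$ and $cI\preceq\Omega\preceq CI$.

A \emph{path} $v=(v_s)$ is a sequence of vectors or matrices indexed by $\{1\le s\le T:|s-t|\le b\}$. Define
\[
\|v\|_K^2=\frac1b\sum_sK_{st}\|v_s\|^2,\qquad
\sn v=\max_s\|v_s\|+\Big(b\sum_s\|v_{s+1}-v_s\|^2\Big)^{1/2}.
\]
The norm $\sn\cdot$ is submultiplicative, and replacing its maximum by $\|v_t\|$ gives an equivalent norm. We have $\|v\|_K\le C\sn v$. Since $\Lambda_t\succeq cI$, also $\sn v\le C\|v\|_K$ for affine vector paths.

The vectors $U_r=Z_r'\epsilon_r/\sqrt N$ are martingale differences with conditional covariance $O_r\preceq CS_r$. For unit $a$, $\E(a'U_r)^4\le C\E(a'S_ra)^2\le C$. Burkholder's inequality therefore gives
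\begin{equation}\label{burk}
\E\Big(\sum_rc_ra'U_r\Big)^4\le C\Big(\sum_rc_r^2\Big)^2 .
\end{equation}
Set
\[
z_s=b^{-1/2}\sum_r\ell_{sr}U_r,\qquad\cX(v)=b^{-1/2}\sum_sK_{st}U_s'v_s,\qquad\cQ(v)=\frac1b\sum_sK_{st}v_s'S_sv_s .
\]
With $v_s(w)=\sqrt n\sum_mw_m(\wh\theta_s^{(m)}-\theta_s)$, we have for $w\in\cW$
\begin{equation}\label{decomp}
L_t(w)=\cQ(v(w)),\qquad C_t(w)=\sum_sK_{st}\|\epsilon_s\|^2+L_t(w)-2\cX(v(w))+\sum_mw_m\pi_m .
\end{equation}
The lemmas below use standardization only through Assumption \ref{a2}. They do not need $\E S_t=I$ exactly.

\begin{lemma}\label{l1}
Uniformly over all vector paths $v$,
\[
\cX(v)=O_P(\sqrt d\,\sn v),\qquad\cQ(v)=\|v\|_K^2+O_P(\delta\sn v^2).
\]
Uniformly over a nonrandom linear space of paths of dimension at most $M$, $\cX(v)=O_P(\sqrt M\|v\|_K)$.
\end{lemma}

\begin{proof}
Let $\Xi_q=b^{-1/2}\sum_{s\le q}K_{st}U_s$, so that $\E\|\Xi_q\|^2\le Cd$. If $\bar q$ is the last index, summation by parts gives
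\[
|\cX(v)|\le\Big\{\|\Xi_{\bar q}\|+\Big(b^{-1}\sum_q\|\Xi_q\|^2\Big)^{1/2}\Big\}\sn v .
\]
For $\cQ$, argue in the same way with $\Xi_q=b^{-1}\sum_{s\le q}K_{st}(S_s-I)$. Here $\E\|\Xi_q\|^2\le C\delta^2$, and
\[
|v_{q+1}'\Xi_qv_{q+1}-v_q'\Xi_qv_q|\le2\|\Xi_q\|\,\|v_{q+1}-v_q\|\max_s\|v_s\| .
\]
For the last claim, $\E\cX(v)^2\le C\|v\|_K^2$ for nonrandom $v$. Sum this over an orthonormal basis and apply the Cauchy--Schwarz inequality.
\end{proof}

Let $\bar\theta_r=\theta_t+x_{rt}\dot\theta$, and define the affine paths $a_s(w)=\sqrt n\sum_mw_m(I-P_m)\bar\theta_s$.

\begin{lemma}\label{l2}
With probability tending to one all the estimates exist, and
\[
v(w)=P(w)z-a(w)+f(w)+g(w),
\]
where $f$ and $g$ are linear in $w$, $f$ is nonrandom, and $\sn z=O_P(\sqrt d)$. For $w\in\cW$ and $R=\Delta_0+\|a_t(w)\|^2$,
\begin{equation}\label{rem}
\sn{f(w)}+\sn{g(w)}=O_P\big((\Delta_0R)^{1/4}\big),\qquad\sqrt d\,\sn{g(w)}=O_P\big(\Delta_0^{3/4}R^{1/4}\big).
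\end{equation}
For the full model, $\sn{\sqrt n(\wh\theta^{\,\rm F}-\theta)-z}=O_P(\Delta_0^{1/2})$.
\end{lemma}

\begin{proof}
Put $\varrho_r=\theta_r-\bar\theta_r$, so that $\varrho_t=0$ and $\|\varrho_{r+1}-\varrho_r\|\le C\omega^2/b$. Define
\[
\wh G_s=\frac1b\sum_rK_{rs}p_{rs}p_{rs}'\otimes S_r,\quad
\wh q_s=\frac1b\sum_rK_{rs}p_{rs}\otimes S_r\varrho_r,\quad
e_s=\frac1{\sqrt b}\sum_rK_{rs}p_{rs}\otimes U_r,
\]
and let $G=\E\wh G$, $q=\E\wh q$ and $G_s^0=\Lambda_s\otimes I$. The kernel factors are bounded, and their increments in $s$ are $O(1/b)$. Apply Assumption \ref{a2} to the value at $s=t$ and to each increment. This gives
\begin{gather*}
\sn{G-G^0}\le C\omega,\qquad\sn{\wh G-G}=O_P(dn^{-1/2}),\qquad\sn e+\sn z=O_P(\sqrt d),\\
\sn q\le C\omega^2,\qquad\sn{\wh q-q}=O_P(\omega^2dn^{-1/2}).
\end{gather*}
For the last bound, first write $\varrho_r$ as the sum of its increments and use Minkowski's inequality.

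Let the columns of $B_m$ be an orthonormal basis of $V_m\times V_m$, and write $F^{[m]}=B_m(B_m'FB_m)^{-1}B_m'$ for positive definite $F$. Then $\|F^{[m]}\|\le\|F^{-1}\|$ and
\[
F_1^{[m]}-F_2^{[m]}=F_1^{[m]}(F_2-F_1)F_2^{[m]} .
\]
So, on one event of probability tending to one, the paths $\wh G^{[m]}$, $G^{[m]}$ and $G^{0[m]}$ have $\sn\cdot$-norm at most $C$ for all $m$.

Let $\vartheta_s=(\bar\theta_s',\dot\theta')'$, let $\vartheta_s^\perp=\{I_2\otimes(I-P_m)\}\vartheta_s$, and let $E_1=(I,0)$. The normal equations read
$\wh\theta_s^{(m)}=E_1\wh G_s^{[m]}(\wh G_s\vartheta_s+\wh q_s+e_s/\sqrt n)$.
Since $\vartheta_s-\vartheta_s^\perp\in V_m\times V_m$ and $B_m'G_s^0\vartheta_s^\perp=0$,
\[
\wh\theta_s^{(m)}=P_m\bar\theta_s+E_1\wh G_s^{[m]}\{(\wh G_s-G_s^0)\vartheta_s^\perp+\wh q_s+e_s/\sqrt n\}.
\]
Moreover $E_1G_s^{0[m]}e_s=P_mz_s$. The expansion therefore holds with
\begin{align*}
f^{(m)}&=\sqrt n\,\big[E_1G^{[m]}\{(G-G^0)\vartheta^\perp+q\}-\varrho\big],\\
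g^{(m)}&=\sqrt nE_1\wh G^{[m]}\{(\wh G-G)\vartheta^\perp+\wh q-q\}\\
&\quad+\sqrt nE_1(\wh G^{[m]}-G^{[m]})\{(G-G^0)\vartheta^\perp+q\}+E_1(\wh G^{[m]}-G^{0[m]})e .
\end{align*}
With $\eta_m=\|(I-P_m)\theta_t\|+\omega$ we have $\sn{\vartheta^\perp}\le C\eta_m$. Hence
\[
\sn{f^{(m)}}\le C\sqrt n\,\omega\eta_m,\qquad\sn{g^{(m)}}=O_P(d\eta_m+\delta\sqrt d).
\]
Each $I-P_m$ is an orthogonal projection, so Jensen's inequality gives
\[
\Big(\sum_mw_m\|(I-P_m)\theta_t\|\Big)^2\le\sum_mw_m\theta_t'(I-P_m)\theta_t=\frac{\theta_t'a_t(w)}{\sqrt n}\le C\sqrt{R/n}.
\]
Also $\omega\le(R/n)^{1/4}$. Thus $\sum_mw_m\eta_m\le C(R/n)^{1/4}$, and
\[
\sn{f(w)}\le C(n\omega^4R)^{1/4},\qquad\sn{g(w)}=O_P\big((d^4R/n)^{1/4}+\delta\sqrt d\big).
\]
Now (\ref{rem}) follows from (\ref{elem}) and $d^{3/2}n^{-1/4}=(d^2n^{-1/3})^{3/4}$. The full model is the case $P_m=I$, where $R=\Delta_0$.
\end{proof}

\begin{lemma}\label{l3}
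Let $c_{sr}$, $s,r\in\cI$, be nonrandom and bounded by $C/b$, with increments in each index bounded by $C/b^2$. Uniformly over $A\in\operatorname{span}\{P_m\}$ with $\|A\|\le1$,
\[
\sum_{s,r}c_{sr}U_s'AU_r=\tr(A\Omega)\sum_rc_{rr}+O_P(\sqrt M\|A\|_F+\Delta_0).
\]
\end{lemma}

\begin{proof}
Put $\Xi_r=\sum_{s<r}(c_{sr}+c_{rs})U_s$. The left side equals $\sum_rc_{rr}\tr(AO_r)+Q_1(A)+Q_2(A)$, where
\[
Q_1(A)=\sum_rc_{rr}\{U_r'AU_r-\tr(AO_r)\},\qquad Q_2(A)=\sum_rU_r'A\Xi_r .
\]
Replacing $O_r$ by $\Omega$ in the first sum costs $O_P(d\delta)=O_P(\Delta_0)$. By expansion in a Frobenius-orthonormal basis, it remains to prove $\E Q_j(A)^2\le C\|A\|_F^2$ for nonrandom symmetric $A$.

Let $l=\lceil d^2/N\rceil$. Then $l\le l^{3/2}\le C(1+d^3/N)\le Cb$. Assumption \ref{a2}(ii) and (iii) give $\E\|S_r\|^2\le Cl$, and $\E\|\sum_{r\in\mathcal B}S_r\|^2\le Cl^2$ for every set $\mathcal B$ of at most $l$ dates.

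Both $Q_1$ and $Q_2$ are martingale sums. A quadratic form $u'Fu$ in the innovations of one date has variance at most $C\|F\|_F^2$. Therefore
\[
\E Q_1^2\le C\sum_rc_{rr}^2\E\|S_r\|^2\|A\|_F^2\le C(l/b)\|A\|_F^2 .
\]
Next, $\E Q_2^2\le C\sum_r\E\,\Xi_r'AS_rA\Xi_r$. Diagonalizing $A$ and using (\ref{burk}) with Minkowski's inequality, we get
\[
\Big(\E\Big\|A\sum_sc_sU_s\Big\|^4\Big)^{1/2}\le C\|A\|_F^2\sum_sc_s^2 .
\]
Split $\cI$ into $O(b/l)$ intervals of length at most $l$, and let $r^-$ be the first date of the interval containing $r$. The squared coefficients of $\Xi_{r^-}$ sum to $O(1/b)$. Those of $\Xi_r-\Xi_{r^-}$ sum to $O(l/b^2+l^2/b^3)=O(l/b^2)$. Apply the Cauchy--Schwarz inequality interval by interval to the first part and date by date to the second:
\[
\E Q_2^2\le C\Big(\frac bl\cdot l\cdot\frac1b+b\cdot\sqrt l\cdot\frac l{b^2}\Big)\|A\|_F^2\le C\|A\|_F^2 .\qedhere
\]
\end{proof}

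Squared losses are quadratic in $w$, so a second-moment argument would cost $M^2$. The next lemma avoids this by a Gaussian comparison. Its second step is Lindeberg's method with a stopped conditional variance, a device from martingale limit theory (see Bolthausen, 1982).

\begin{lemma}\label{l4}
Let $y=b^{-1/2}\sum_{r\in\cI}c_rU_r$ with nonrandom $|c_r|\le C$, and put $\Gamma=(b^{-1}\sum_rc_r^2)\Omega$. Let $\mathcal V$ be a nonrandom linear space of pairs $(B,a)\in\mathbb R^{d\times d}\times\mathbb R^d$, of dimension at most $M$. Write $H=\|a\|^2+\tr(B\Gamma B')$. For any nonrandom $\psi$ with $\psi/\Delta\to\infty$, uniformly over pairs in $\mathcal V$ with $\|B\|\le1$,
\[
\|By-a\|^2=H+o_P(H+\psi).
\]
Consequently $H\le2\|By-a\|^2+O_P(\Delta)$ uniformly over these pairs.
\end{lemma}

\begin{proof}
The first claim gives $\Pr\{\sup(H-2\|By-a\|^2)>\psi\}\to0$ whenever $\psi/\Delta\to\infty$, and this is the second claim. For the first, it suffices to show $F(y)=o_P(1)$, where
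\[
F(x)=\sup_{(B,a)\in\mathcal V,\ \|B\|\le1}\frac{\big|\,\|Bx-a\|-H^{1/2}\big|}{(H+\psi)^{1/2}} .
\]
The function $F$ is nonnegative and $\psi^{-1/2}$-Lipschitz. If $d\le M$, then $F(y)\le\psi^{-1/2}(\|y\|+C\sqrt d)=o_P(1)$. So let $M<d$, and let $\mathsf g$ be an independent standard normal vector.

\emph{Step 1: Gaussian noise.} On the space of pairs $(\wt B,a)=(B\Gamma^{1/2},a)$, consider the norm and the quadratic form
\begin{gather*}
\|(\wt B,a)\|_*^2=\max\big\{\|\wt B\|^2,\ (\|\wt B\|_F^2+\|a\|^2)/\psi\big\},\\
\mathsf q(\wt B,a)=\|\wt B\mathsf g-a\|^2-\|\wt B\|_F^2-\|a\|^2 .
\end{gather*}
For $A\succeq0$ and $x>0$, Lemma 1 of Laurent and Massart (2000) gives
\[
\Pr\big(|\mathsf g'A\mathsf g-\tr A|>2\|A\|_F\sqrt x+2\|A\|x\big)\le2e^{-x}.
\]
On the unit ball, $\|\wt B'\wt B\|\le1$, $\|\wt B'\wt B\|_F\le\sqrt\psi$ and $\|\wt B'a\|\le\sqrt\psi$. At each point of the ball, therefore, $\Pr\{|\mathsf q|>C(\sqrt{\psi x}+x)\}\le4e^{-x}$.

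Let $\mathsf q^*$ be the supremum of $|\mathsf q|$ on the ball. By polarization, $\mathsf q$ is $4\mathsf q^*$-Lipschitz there. So $\mathsf q^*$ is at most twice the maximum over a $1/8$-net, which can be chosen with at most $17^M$ points. A union bound gives $\E\mathsf q^*\le C(\sqrt{\psi M}+M)$. When $\|B\|\le1$ we have $\|(\wt B,a)\|_*^2\le C(H+\psi)/\psi$. Using $|\sqrt{x_1}-\sqrt{x_2}|^2\le|x_1-x_2|$, we obtain
\[
\E F(\Gamma^{1/2}\mathsf g)^2\le C\,\E\mathsf q^*/\psi\to0 .
\]

\emph{Step 2: comparison.} Order the pairs $(r,i)$ lexicographically, and write $y=\sum_{j\le J}y_j$ with martingale differences $y_j=n^{-1/2}c_rZ_{ir}\epsilon_{ir}$. Let $\Gamma_j$ be their conditional covariances. By Assumption \ref{a2},
\[
\Big\|\sum_j\Gamma_j-\Gamma\Big\|=O_P(\delta),\qquad\sum_j\E\|y_j\|^3\le Cd^{3/2}n^{-1/2}.
\]
Put $\varsigma^2=\sqrt{\psi\Delta}/d$. Then $\delta/\varsigma^2\to0$ by (\ref{elem}), and $d\varsigma^2/\psi\to0$. Let $I_j$ be the indicator of $\sum_{i\le j}\Gamma_i\preceq\Gamma+\varsigma^2I$, and set
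\[
\wt y_j=\sum_{i\le j}I_iy_i,\qquad\Phi_j=\Gamma+2\varsigma^2I-\sum_{i\le j}I_i\Gamma_i\succeq\varsigma^2I .
\]
Both $I_j$ and $\Phi_j$ are predictable.

Write $F_\Phi(x)=\E_{\mathsf g}F(x+\Phi^{1/2}\mathsf g)$. If $\Phi\succeq\varsigma^2I$, the third derivative of $F_\Phi$ along a unit vector is at most $C\psi^{-1/2}\varsigma^{-2}$ in absolute value: place one derivative on $F$ and two on the $N(0,\varsigma^2I)$ density. Also $F_{\Phi_{j-1}}(x)=\E_{\mathsf g}F_{\Phi_j}(x+I_j\Gamma_j^{1/2}\mathsf g)$. The increments $I_jy_j$ and $I_j\Gamma_j^{1/2}\mathsf g$ have the same first two conditional moments, and $\E\|\Gamma_j^{1/2}\mathsf g\|^3\le C\E\|y_j\|^3$. Taylor's formula, summed over $j$, gives
\[
|\E F_{\Phi_J}(\wt y_J)-F_{\Phi_0}(0)|\le\frac{Cd^{3/2}n^{-1/2}}{\psi^{1/2}\varsigma^2}=\frac{Cd^{5/2}n^{-1/2}}{\psi\Delta^{1/2}}\le\frac{C\Delta}{\psi}\to0 .
\]
By Step 1, $F_{\Phi_0}(0)\le\E F(\Gamma^{1/2}\mathsf g)+(2d\varsigma^2/\psi)^{1/2}\to0$. Hence $F_{\Phi_J}(\wt y_J)=o_P(1)$. With probability tending to one, $\|\sum_j\Gamma_j-\Gamma\|\le\varsigma^2$. On that event $\wt y_J=y$ and $\Phi_J\preceq3\varsigma^2I$, so $F(y)\le F_{\Phi_J}(\wt y_J)+(3d\varsigma^2/\psi)^{1/2}$.
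\end{proof}

\begin{lemma}\label{l5}
We have $\|\wh\Sigma-I\|=O_P(\delta)$ and, for $w\in\cW$,
\[
\sum_mw_m\wh\tau_m=\tr\{P(w)\Omega\}+O_P\big(\Delta_0+\Delta_0^{3/4}\|P(w)\|_F^{1/2}\big).
\]
\end{lemma}

\begin{proof}
The first bound follows from Assumption \ref{a2}. Define $\wt\Omega$ like $\wh\Omega$, but with the true errors. It differs from the kernel average of $O_s$ by a martingale sum whose expected squared Frobenius norm is $O(d^2/n)$. So $\|\wt\Omega-\Omega\|=O_P(\delta)$.

Lemma \ref{l2} gives $\max_s\|\wh\theta_s^{\,\rm F}-\theta_s\|=O_P(\sqrt{d/n}+\omega^2)$. Put $\varpi=d^{3/2}n^{-1/2}+d\omega^2$. For all unit $a$, the triangle inequality yields
\[
|(a'\wh\Omega a)^{1/2}-(a'\wt\Omega a)^{1/2}|\le C\max_s\|\wh\theta_s^{\,\rm F}-\theta_s\|\Big(\frac1n\sum_{s\in\cI}\sum_i\|Z_{is}\|^4\Big)^{1/2}=O_P(\varpi).
\]
Computing $\wh\tau_m$ in an orthonormal basis of $V_m$, we get
\[
\wh\tau_m-\tr(P_m\Omega)=O_P\{(\delta+\varpi+\varpi^2)\rho_m\}.
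\]
Now $\sum_mw_m\rho_m=\tr P(w)$ is at most $d$ and at most $d^{3/4}\|P(w)\|_F^{1/2}$. By (\ref{elem}), $d(\delta+\varpi^2)\le C\Delta_0$. Finally, $d^3=O(n)$ gives
\[
d^{3/2}\varpi^2\le C\big(d^3n^{-1/2}+n\omega^4\cdot dn^{-1/6}\big)\le C\Delta_0^{3/2}.\qedhere
\]
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[\bf Proof of Theorem \ref{t1}]
Write
\[
H(w)=\|P(w)\|_F^2+\|a(w)\|_K^2,\qquad\mathsf e(w)=\sn{f(w)}+\sn{g(w)} .
\]
In Steps 1 and 2, $w$ is an element of $\cW$ or a difference of two elements. In both cases $\|P(w)\|\le1$ and
\begin{equation}\label{size}
\sn{v(w)}=O_P\{\sqrt d+H(w)^{1/2}+\mathsf e(w)\}.
\end{equation}

\emph{Step 1: curvature.} Let $\phi_0=\bar\kappa_t^{-1/2}$ and $\phi_1$ be a $\|\cdot\|_K$-orthonormal basis of the real affine paths. Both are bounded. For any path $v$, put $v^j=b^{-1}\sum_sK_{st}\phi_j(s)v_s$. Bessel's inequality gives
\[
\|P(w)z-a(w)\|_K^2\ge\sum_{j=0}^1\|P(w)z^j-a(w)^j\|^2,
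\]
while $\|a(w)\|_K^2=\sum_j\|a(w)^j\|^2$. Each $z^j$ has the form required in Lemma \ref{l4}. The coefficients of $z^0$ satisfy $b^{-1}\sum_rc_r=\bar\kappa_t^{1/2}$, so $b^{-1}\sum_rc_r^2\ge c$. Lemma \ref{l4} therefore gives $H(w)\le C\|P(w)z-a(w)\|_K^2+O_P(\Delta)$. By Lemmas \ref{l1} and \ref{l2} and (\ref{size}),
\[
\|P(w)z-a(w)\|_K^2\le2\cQ(v(w))+C\mathsf e(w)^2+O_P(\delta)\{d+H(w)+\mathsf e(w)^2\}.
\]
Since $\delta\to0$ and $d\delta\le C\Delta$,
\begin{equation}\label{curv}
H(w)=O_P\{\cQ(v(w))+\mathsf e(w)^2+\Delta\}.
\end{equation}

\emph{Step 2: the cross term.} We claim that
\begin{equation}\label{cross}
\cX(v(w))-\kappa_t\tr\{P(w)\Omega\}=O_P\big[\Delta^{1/2}\{H(w)^{1/2}+\mathsf e(w)\}+\sqrt d\,\sn{g(w)}+\Delta\big].
\end{equation}
If $d\le M$, then $d\le\Delta$, and the claim follows from Lemma \ref{l1}, (\ref{size}) and $|\tr\{P(w)\Omega\}|\le Cd$. If $M<d$, treat the parts of $v(w)$ separately. Apply the first bound of Lemma \ref{l1} to $g(w)$, and its last bound to the nonrandom paths $f(w)-a(w)$. Apply Lemma \ref{l3} to $\cX(P(w)z)$, with $c_{sr}=K_{st}\ell_{sr}/b$, for which $\sum_rc_{rr}=\kappa_t$.

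\emph{Step 3: the order of the loss.} For $w\in\cW$ put $\bar R(w)=\cR_t(w)+\Delta$. Since $n\|\theta-\bar\theta\|_K^2\le C\Delta_0$, the quantities $\bar R(w)$ and $H(w)+\Delta$ are within constant factors of each other. Also $\|a_t(w)\|^2\le CH(w)$, so (\ref{rem}) holds with $\bar R(w)$ in place of $R$. Then (\ref{curv}) gives $\bar R(w)=O_P\{L_t(w)+(\Delta\bar R(w))^{1/2}+\Delta\}$. Solving this inequality proves the first of the bounds
\begin{equation}\label{twosided}
\bar R(w)=O_P\{L_t(w)+\Delta\},\qquad\inf_{\cW}L_t=O_P(\psi_t+\Delta).
\end{equation}
For the second, take a nonrandom minimizer $w$ of $\cR_t$. Then $\E\|P(w)z\|_K^2\le C\|P(w)\|_F^2$, and Lemmas \ref{l1} and \ref{l2} bound the other terms.

\emph{Step 4: the oracle inequality.} Let $w^\circ$ minimize $L_t$, and let $\wh w$ be $\wh w_t$ or $\wh w_t^\lambda$. Let $\Delta'$ be $\Delta$ or $\Delta_\lambda$ accordingly. Put
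\[
u=\wh w-w^\circ,\qquad\mathcal E=L_t(\wh w)-L_t(w^\circ),\qquad R=\bar R(\wh w)+\bar R(w^\circ).
\]
As in Bellec (2018) and Peng (2026), we use the curvature of the criterion. It is quadratic and is minimized over a convex set at $\wh w$, so $C_t(w^\circ)-C_t(\wh w)\ge\cQ(v(u))$. By (\ref{decomp}),
\begin{equation}\label{basic}
\mathcal E\le2\cX(v(u))-\sum_mu_m\pi_m-\cQ(v(u)).
\end{equation}
Consider the penalty error $\sum_mu_m\pi_m-2\kappa_t\tr\{P(u)\Omega\}$. For the calibrated penalty it is $O_P(\Delta_0^{3/4}R^{1/4})$, by Lemma \ref{l5}. For $\pi_m=\lambda\rho_m$ it equals $\tr\{P(u)(\lambda I-2\kappa_t\Omega)\}$, whose absolute value is at most
\[
\varepsilon_\lambda\min\{d,\sqrt d\,\|P(u)\|_F\}\le\Delta_\lambda+\{\Delta_\lambda H(u)\}^{1/2}.
\]
Insert these bounds, (\ref{cross}), (\ref{curv}) and (\ref{rem}) into (\ref{basic}):
\[
\mathcal E\le O_P(1)\big[(\Delta')^{1/2}\{\cQ(v(u))^{1/2}+(\Delta_0R)^{1/4}\}+\Delta'\big]-\cQ(v(u)).
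\]
Maximizing over the value of $\cQ(v(u))$ gives $\mathcal E=O_P\{\Delta'+(\Delta')^{1/2}(\Delta_0R)^{1/4}\}$. By (\ref{twosided}), $R=O_P(\psi_t+\Delta+\mathcal E)$. The resulting term $O_P\{(\Delta')^{3/4}\mathcal E^{1/4}\}$ is at most $\mathcal E/2+O_P(\Delta')$, and (\ref{oracle}) follows. If $\psi_t/\Delta'\to\infty$, then (\ref{twosided}) gives $\psi_t=O_P(\inf L_t)$, which proves (\ref{ratio}).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t2}]
(i) Write $R=\cR_+(w)$ and $P=P(w)$, and let $v,a,f,g$ denote the values of the paths at $s=T$. Then $\|a\|^2+\|P\|_F^2\le CR$ and $\Delta_+=o(R)$ uniformly. Lemma \ref{l2} gives
\[
v=Pz_T-a+f+g,\qquad\|f\|+\|g\|=o_P(\sqrt R),\qquad\sqrt d\,\|g\|=o_P(R).
\]
By Lemma \ref{l4} with $y=z_T$ and $\psi=\psi_+$, we have $\|v\|^2=R\{1+o_P(1)\}$. Since $n\|\theta_{T+1}-\theta_T\|^2=o(R)$, the first assertion follows.

Put $v^{\rm F}=\sqrt n(\wh\theta_T^{\,\rm F}-\theta_T)=z_T+O_P(\Delta_0^{1/2})$. Then
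\[
C_+(w)-(v^{\rm F})'\wh\Sigma v^{\rm F}=v'\wh\Sigma v-2v'\wh\Sigma v^{\rm F}+2\nu\sum_mw_m\wh\tau_m .
\]
By Lemma \ref{l5} and (\ref{elem}), $\|\wh\Sigma v^{\rm F}-z_T\|=O_P(\Delta_0^{1/2})$, and the right side equals
\[
R-2\{v'z_T-\nu\tr(P\Omega)\}+o_P(R).
\]
It remains to show that the expression in braces is $o_P(R)$. If $d\le M$, it is $O_P(\sqrt{dR}+d)$, which suffices. If $M<d$, use three bounds. First, $g'z_T=O_P(\sqrt d\,\|g\|)$. Second, $f-a$ lies in a nonrandom space of dimension at most $M$, so $(f-a)'z_T=O_P(\sqrt{MR})$. Third, Lemma \ref{l3} with $c_{sr}=\ell_{Ts}\ell_{Tr}/b$ gives $z_T'Pz_T-\nu\tr(P\Omega)=O_P(\sqrt{MR}+\Delta_0)$.

Thus, up to a term free of $w$, $C_+(w)=\cR_+(w)\{1+o_P(1)\}$. This proves (\ref{out}).

(ii) Now $d+n\omega^2=o(R)$. By Lemma \ref{l2}, the path $v(w)$ is within $o_P(\sqrt R)$, in the norm $\sn\cdot$, of the constant path $-a_T(w)$. Also $\|a_T(w)\|^2=R\{1+o(1)\}$. Lemma \ref{l1} gives $L_T(w)=\bar\kappa_TR\{1+o_P(1)\}$ and $\cX(v(w))=o_P(R)$. The penalty is at most $\lambda d=o(R)$. By (\ref{decomp}), $C_T(w)$ equals $\bar\kappa_T\cR_+(w)\{1+o_P(1)\}$ up to a term free of $w$.
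\end{proof}

The remaining proofs use the following fact. Let the ring network be driven by a path with $\sup_{r\in\mathbb Z}\|\theta_r\|_1\le\chi\le1/2$. Its transition matrices have norm at most $\chi$, so $\|\E Y_rY_r'-I\|\le2\chi^2$. Since $\|\sum_ja_j\Pi^{j-1}\|_F^2=N\|a\|^2$, the unstandardized design satisfies
\begin{equation}\label{ring}
O_r=S_r,\qquad\|\E S_r-I\|\le2\chi^2 .
\end{equation}
Steps 1 and 2 in Appendix B, which use no smoothness, give Assumption \ref{a2}(iii) and (iv). So if $\chi^2\le C\omega$ and Assumption \ref{a2}(i) holds, Assumption \ref{a2} holds both before and after standardization. We apply the lemmas in the original coordinates, where each $P_m$ is a coordinate projection and we may take $\Omega=I$.

\begin{proof}[\bf Proof of Theorem \ref{t3}]
The idea is that the best weights cancel the average estimation error of a coefficient whenever it is positive. A rule that imitated them would estimate the coefficients too accurately. The last step is a coordinatewise testing argument of Assouad's type.

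\emph{Step 1: construction.} Let $k=M\wedge d-1$. For $j\le k$, candidate $j$ uses the predictors $\{1,\ldots,k\}\setminus\{j\}$. Every other candidate uses $\{1,\ldots,k\}$. Take a smooth $\phi:\mathbb R\to[0,1]$ that equals one on $[-3,3]$ and vanishes outside $[-4,4]$. Fix a constant $A_1$ and an integer $J$, and put $\tau=J^{-2}$. The set $\Theta_T$ is indexed by $\iota\in\{1,\ldots,J\}^k$, with
\[
\theta_{r,j}=n^{-1/3}+n^{-1/2}\tau\iota_j\phi(x_{rt})\quad(j\le k),\qquad\theta_{r,k+1}=\sqrt{A_1k/n},
\]
and all other coefficients zero.

These paths are constant for $|r-t|\le3b$, and we may take $\chi=2dn^{-1/3}$ for large $T$. By (\ref{ring}), the assumptions hold with $\omega=n^{-1/3}$, and $\Delta_0\to0$. For $t=T$ we have $\Delta_+=\Delta$. Every candidate omits predictor $k+1$, so $\psi_t$ and $\psi_+$ are at least $cA_1k$. A large $A_1$ gives (i).

\emph{Step 2: the loss.} Fix any sequence of paths in $\Theta_T$. For $w\in\cW$, put $x_j=\sqrt n\,w_j\theta_{t,j}\ge0$ for $j\le k$. Then $\|a_t(w)\|^2=\|x\|^2+A_1k$. For $j\le k$, coordinate $j$ of $P(w)z_s-a_s(w)$ is $(1-w_j)z_{s,j}-x_j$. Since $w_j\le n^{-1/6}\|x\|$ and $\sn z=O_P(\sqrt d)$, dropping the factors $1-w_j$ changes this path by $o_P(\|x\|)$.

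Let $\bar z_j=(b\bar\kappa_t)^{-1}\sum_sK_{st}z_{s,j}$ for $j\le k$. Lemmas \ref{l1} and \ref{l2}, with $\Delta_0\to0$, give
\begin{equation}\label{lbloss}
L_t(w)=\bar\kappa_t\|x-\bar z\|^2+\mathcal Z+o_P(k+\|x\|^2),
\end{equation}
where $\mathcal Z=O_P(k)$ is free of $w$, and $\|\bar z\|^2=O_P(k)$.

Put $x_j^\circ=\max(\bar z_j,0)$. The corresponding weights sum to $O_P(kn^{-1/6})=o_P(1)$, so $x^\circ$ is attainable with probability tending to one. For every $x\ge0$,
\[
\|x-\bar z\|^2\ge\|x^\circ-\bar z\|^2+\|x-x^\circ\|^2 .
\]

\emph{Step 3: a consequence of optimality.} Suppose that $\wt w$ is asymptotically optimal along every sequence of paths. By (\ref{lbloss}), its vector $\wt x$ satisfies $\|\wt x-x^\circ\|^2=o_P(k)$. For the estimator $\wt\theta=(b\bar\kappa_t)^{-1}\sum_sK_{st}\wh\theta_s(\wt w)$, Step 2 then gives
\begin{equation}\label{super}
\sum_{j\le k}\big\{\sqrt n(\wt\theta_j-\theta_{t,j})-\min(\bar z_j,0)\big\}^2=o_P(k).
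\end{equation}
Each $\bar z_j$ has mean zero. H\"older's inequality, (\ref{burk}) and (\ref{ring}) give
\[
\Pr(\bar z_j\ge0)\ge\frac{(\E\bar z_j^2)^2}{4\E\bar z_j^4}\ge p_0,
\]
where $p_0>0$ does not depend on $J$. Let $E_j=\{\sqrt n|\wt\theta_j-\theta_{t,j}|<\tau/2\}$. By (\ref{super}), the fraction of indices for which $\bar z_j\ge0$ and $E_j$ fails is $o_P(1)$. As the sequence of paths was arbitrary,
\begin{equation}\label{toogood}
\liminf_{T\to\infty}\ \min_\iota\ \frac1k\sum_{j\le k}{\Pr}_\iota(E_j)\ge p_0 .
\end{equation}

\emph{Step 4: contradiction.} Suppose two indices $\iota$ differ only in coordinate $j$. By the chain rule, the Kullback--Leibler divergence between their laws is at most
\[
\frac{(J\tau)^2}{2n}\sum_{|r-t|\le4b}\E\|Y_{r-1}\|^2\le C(J\tau)^2 .
\]
By Pinsker's inequality, their total variation distance is at most $CJ\tau=C/J$. As $\iota_j$ runs through its $J$ values, the events $E_j$ are disjoint. The average of $\Pr_\iota(E_j)$ over these values is therefore at most $(1+C)/J$. Averaging over the other coordinates and over $j$ contradicts (\ref{toogood}) once $J>(1+C)/p_0$. This choice of $J$ does not depend on $\wt w$.

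For $L_+$, use $\bar z_j=z_{T,j}$ and $\wt\theta=\wh\theta_T(\wt w)$. Then (\ref{lbloss}) holds with $1$ in place of $\bar\kappa_t$, and the rest is unchanged.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{p1}]
(i) By (\ref{ring}) we may take $\omega=d^2/n$. Then $\Delta=O(1)$ and $\psi_t$ has order $d$. Let $w$ be the weight of the full model, and put $V=\|z\|_K^2/d$. The inner product of $z$ with the nonrandom path $\sqrt n\theta$ is $O_P(\sqrt d)$. Lemmas \ref{l1} and \ref{l2} therefore give
\[
L_t(w)/d=Vw^2+\bar\kappa_t(1-w)^2+o_P(1).
\]
Here $V=O_P(1)$, and $1/V=O_P(1)$ by (\ref{twosided}) at $w=1$. Thus a weight is asymptotically optimal exactly when it equals $\bar\kappa_t/(V+\bar\kappa_t)+o_P(1)$. This value is bounded away from $0$ and $1$ in probability.

By (\ref{decomp}) and (\ref{cross}), $C_t(w)/d$ equals $L_t(w)/d+(\lambda-2\kappa_t)w+o_P(1)$, up to a term free of $w$. Its minimizer is within $o_P(1)$ of $\{\bar\kappa_t-(\lambda-2\kappa_t)/2\}/(V+\bar\kappa_t)$, truncated to $[0,1]$. The claim follows.

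(ii) Take $\omega=h$. Then $\psi_+$ has order $nh^2$, and $\Delta_+=O(1+nh^4+nh^2/b^2)=o(nh^2)$. Let $w$ be the weight of the model with the first predictor. The penalty is free of $w$. Lemmas \ref{l1} and \ref{l2} give $\cX(v(w))=o_P(nh^2)$ and
\[
\frac{L_T(w)}{nh^2}=\bar\kappa_T\{\mu(1-w)^2+w^2\}+o_P(1),\qquad\frac{L_+(w)}{nh^2}=(1-w)^2+w^2+o_P(1).
\]
Hence the PTVMA weight tends to $\mu/(1+\mu)$, whereas the best forecasting weight tends to $1/2$. Since $\mu>1$, substitution gives the result.
\end{proof}

\section{Verification of the assumptions}

Let the coefficients in (\ref{model}) be functions of $r/T$. Extend them and the $\sigma_i$ by constants outside $[0,1]$, and let $Y_r$ be the causal solution.

\begin{proposition}\label{prim}
Let Assumption \ref{a1} hold. Suppose that $\lambda_{\min}(\Sigma)\ge c$, $\max_k\|W_k\|\le C$, the entries of $X$ and $\gamma(\cdot)$ are bounded, and
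\[
\sup_x\sum_k|\beta_k(x)|\,\|W_k\|+\sum_p\sup_x|\alpha_p(x)|\le1-c .
\]
Suppose also that the $\sigma_i$ are uniformly Lipschitz, and that the Lipschitz constants of the $d$ coefficient functions have a bounded sum. Then Assumption \ref{a2} holds with each of the following rates, provided that the rate tends to zero:

(a) $\omega=\max(\sqrt h,\sqrt d\,h)$;

(b) $\omega=\sqrt d\,h$, if the second derivative of the coefficient vector has bounded $\ell_1$-norm on $[0,1]$;

(c) $\omega=h$, if in addition to (b) either $d$ is bounded or $\gamma\equiv0$.

Parts (ii)--(iv) of that assumption extend to the date $T+1$ when $t=T$.
\end{proposition}

\begin{proof}
In this proof $Z_r$ denotes the unstandardized design.

\emph{Step 1: representation and moments.} Write (\ref{model}) as $Y_r=\sum_pA_p(r)Y_{r-p}+X\gamma_r+\epsilon_r$. The rows of $W_k$ sum to one, so $\|W_k\|\ge1$. Hence, in both the operator norm and the maximum row-sum norm, $\|A_p(r)\|\le\bar a_p$ with $\sum_p\bar a_p\le1-c$. On iterating, the impulse response at lag $l$ is bounded by the $l$-th term of the summable sequence $\varphi=\sum_{j\ge0}\bar a^{*j}$, where $*$ denotes convolution. Thus column $j$ of $Z_r$ has the form
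\[
Z_r^j=\mathsf m_r^j+\sum_{l\ge1}B_l^j(r)u_{r-l},\qquad\|\mathsf m_r^j\|_\infty\le C,\quad\|B_l^j(r)\|\le\chi_l^j,\quad\sum_l\chi_l^j\le C .
\]
The $L_4$-norm of an affine function of the $u_{ir}$ is at most $C$ times its $L_2$-norm. So the entries of $Z_r$ have bounded fourth moments, and $\E\|Z_ra\|^4\le C(\E\|Z_ra\|^2)^2$. Since $\|\Sigma^{-1}\|\le C$, Assumption \ref{a2}(iv) follows once (ii) is known.

\emph{Step 2: concentration.} We use martingale projections as in Wu (2005). Let $V_r=(Z_r^j)'DZ_r^k/N$, with $D=I$ or $D=D_r$. Write $Z_r^j=\xi^j+B_l^ju$, where $u=u_{r-l}$ is independent of $\xi^j$. Subtracting from $NV_r$ its expectation over $u$ leaves
\[
(\xi^j)'DB_l^ku+(\xi^k)'DB_l^ju+\big[u'(B_l^j)'DB_l^ku-\tr\{(B_l^j)'DB_l^k\}\big].
\]
This has $L_2$-norm at most $C\sqrt N(\chi_l^j+\chi_l^k)$. Let $\mathcal P_s$ be the difference of the conditional expectations given the innovations up to dates $s$ and $s-1$. By Jensen's inequality, $\|\mathcal P_{r-l}V_r\|_{L_2}\le CN^{-1/2}(\chi_l^j+\chi_l^k)$. For fixed $l$ these projections are orthogonal across $r$, so
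\[
\Big\|\sum_rc_r(V_r-\E V_r)\Big\|_{L_2}\le\sum_l\Big\|\sum_rc_r\mathcal P_{r-l}V_r\Big\|_{L_2}\le CN^{-1/2}\Big(\sum_rc_r^2\Big)^{1/2}.
\]
Summing the squares over the $d^2$ entries proves Assumption \ref{a2}(iii).

\emph{Step 3: drift.} The matrices $A_p$ have Lipschitz constants $\bar a_p'$ with bounded sum. By telescoping each product, the impulse responses have Lipschitz constants $(\varphi*\bar a'*\varphi)_l$. After enlarging $\chi^j$, we have for $|r-t|\le2b$
\[
\|\mathsf m_r^j-\mathsf m_t^j\|_\infty\le Ch,\qquad\|B_l^j(r)-B_l^j(t)\|\le h\chi_l^j .
\]
Take $a$ with $a'\Sigma a=1$, so that $\|a\|\le C$, and let $D=I$ or $D=D_t$. By the triangle inequality, $(\E\|D^{1/2}Z_ra\|^2)^{1/2}$ differs from its value at $r=t$ by at most
\begin{equation}\label{drift}
C\Big\{\Big\|\sum_ja_j(\mathsf m_r^j-\mathsf m_t^j)\Big\|^2+\sum_l\Big\|\sum_ja_j\{B_l^j(r)-B_l^j(t)\}\Big\|_F^2\Big\}^{1/2}.
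\end{equation}
This is at most $C\sqrt Nh\|a\|_1\le C\sqrt{Nd}\,h$. Replacing $D_t$ by $D_r$ changes the quadratic form by a factor $1+O(h)$. Hence Assumption \ref{a2}(ii) holds with $\sqrt d\,h$.

If $\gamma\equiv0$, the first term in (\ref{drift}) vanishes. Write the random part of $Z_ra$ as $\sum_pF_pY_{r-p}$. Young's convolution inequality bounds (\ref{drift}) by $Ch(\sum_p\|F_p\|_F^2)^{1/2}$. For $p\ge2$, $F_p$ is a coordinate of $a$ times $I$. Also $F_1D_{t-1}^{1/2}$ is the coefficient of $u_{t-1}$ in $Z_ta$, so $\|F_1\|_F^2\le C\E\|Z_ta\|^2=CN$. Thus (\ref{drift}) is $O(\sqrt Nh)$, and (ii) holds with $h$.

Finally, the diagonal of $\Sigma$ is bounded, so $\|\Sigma^{1/2}x\|\le C\|x\|_1$ for all $x$. Assumption \ref{a2}(i) follows in case (a) with $\dot\theta=0$, and in cases (b) and (c) by Taylor's formula.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

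Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. \emph{Annals of Statistics} 46, 30--59.

Bolthausen, E. (1982). Exact convergence rates in some martingale central limit theorems. \emph{Annals of Probability} 10, 672--688.

Chen, Q., Hong, Y. and Li, H. (2024). Time-varying forecast combination for factor-augmented regressions with smooth structural changes. \emph{Journal of Econometrics} 240, 105693.

Hansen, B. E. (2007). Least squares model averaging. \emph{Econometrica} 75, 1175--1189.

Hansen, B. E. (2014). Model averaging, asymptotic risk, and regressor groups. \emph{Quantitative Economics} 5, 495--530.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Annals of Statistics} 28, 1302--1338.

Li, D., Sun, Y. and Wu, B. (2026). Time-varying model averaging of multi-layer network vector autoregressions. arXiv:2606.25292.

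Liao, J., Zou, G., Gao, Y. and Zhang, X. (2021). Model averaging prediction for time series models with a diverging number of parameters. \emph{Journal of Econometrics} 223, 190--221.

Liu, Q. and Okui, R. (2013). Heteroscedasticity-robust $C_p$ model averaging. \emph{Econometrics Journal} 16, 463--472.

Peng, J. (2025). Mallows-type model averaging: Non-asymptotic analysis and all-subset combination. arXiv:2505.02637.

Peng, J. (2026). Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

Sun, Y., Chen, F. and Gao, J. (2025). Model averaging for time-varying vector autoregressions. Working paper.

Sun, Y., Hong, Y., Lee, T.-H., Wang, S. and Zhang, X. (2021). Time-varying model averaging. \emph{Journal of Econometrics} 222, 974--992.

Sun, Y., Hong, Y., Wang, S. and Zhang, X. (2023). Penalized time-varying model averaging. \emph{Journal of Econometrics} 235, 1355--1377.

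Tsybakov, A. B. (2003). Optimal rates of aggregation. In \emph{Learning Theory and Kernel Machines}, 303--313. Springer.

Wan, A. T. K., Zhang, X. and Zou, G. (2010). Least squares model averaging by Mallows criterion. \emph{Journal of Econometrics} 156, 277--283.

Wu, W. B. (2005). Nonlinear system theory: Another look at dependence. \emph{Proceedings of the National Academy of Sciences} 102, 14150--14154.

Zhang, X. (2021). A new study on asymptotic optimality of least squares model averaging. \emph{Econometric Theory} 37, 388--407.

Zhu, X., Pan, R., Li, G., Liu, Y. and Wang, H. (2017). Network vector autoregression. \emph{Annals of Statistics} 45, 1096--1123.
\endgroup

\end{document}
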